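# One and Two Facility Network Design in Deterministic Subexponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In the network design problems *OFOC* and *TFOC*, a single commodity is routed from a source to a sink over arcs whose capacity is bought in batches. Sastry (1998) solved both in $O(n^33^n)$ time on graphs with $n$ nodes. We give a deterministic algorithm whose running time is $2^{o(n)}$ times a polynomial in the input length, for arbitrary nonnegative integer data written in binary. If every input number has $O(\sqrt n)$ bits, the exponent is $O(n\log\log n/\sqrt{\log n})$. The $2^{o(n)}$ bound extends to a fixed number of sources and sinks with limits on the number of batches per arc. It also extends to any number of sources and sinks when the batch sizes come from a fixed set and there are no such limits.

All these bounds rest on the subexponential satisfiability algorithm announced in 2026, which we quote. Two steps are new. The first shows that a change of supplies in a convex cost flow can be absorbed at a few nodes while moving little flow. The second minimizes a linear function with long coefficients over a sparse Boolean system in deterministic subexponential time, where earlier algorithms were randomized.

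*Key words and phrases:* network design, exact algorithm, subexponential time, derandomization.

## 1 Introduction

This paper concerns two problems on a directed graph $G=(V,A)$ with $n$ nodes. In both, $d$ units must travel from node $s$ to node $t$ at least total cost. In the one facility problem *OFOC*, each batch of $C$ units of capacity on arc $a$ costs $w_a$, and each unit of flow costs $p_a$. In the two facility problem *TFOC*, flow is free of charge, and capacity comes in single units at price $w_a^1$ and in batches of $C$ units at price $w_a^2$. All data are nonnegative integers written in binary, and $C\ge1$. The notation $O^*$ hides a factor polynomial in the input length.

Magnanti and Mirchandani (1993) studied the polyhedra of *TFOC*. Chopra, Gilboa and Sastry (1998) proved both problems NP-hard and solved them in polynomial time for fixed $\lfloor d/C\rfloor$. Sastry (1998) obtained the bound $O(n^33^n)$ by enumerating the nodes where flow splits and merges, and solving three matching problems for each choice. We know of no better bound in terms of $n$.

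Preprints of OpenAI (2026) and Anthropic (2026) have since refuted the Exponential Time Hypothesis. Building on them, Koana, Kumabe and Nederlof (2026) and Ajaykrishnan et al. (2026) gave subexponential algorithms for Hamiltonicity. Long costs are a separate obstacle. Hajiaghayi and Mittal (2026) solve the Steiner tree problem in deterministic subexponential time for costs of at most $n^{1-\varepsilon}$ bits. For costs of any length, Jabal Ameli et al. (2026) treat sparse Boolean systems and the traveling salesman problem, and Wu, Reichman and Itty (2026) obtain the exponent $O(n\log\log n/(\log n)^{1/8})$ for the latter. These last two papers are the closest to ours in method, and both algorithms are randomized.

We work with a formulation that contains *OFOC* and *TFOC*. Parallel arcs are allowed and loops are not. For $f\in\mathbb Z^A$, let $\partial f(v)$ be the inflow minus the outflow at $v$. Given integer demands $b_v$ with sum zero and integer bounds $u_a\geq 0$, the *batch network design* problem *BND* is

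$$\text{Min}\ \sum_{a\in A}\phi_a(f_a)\qquad\text{s.t.}\qquad \partial f=b,\quad 0\le f_a\le Cu_a,\quad f\text{ integer}.$$

Each $\phi_a$ is an integer valued function on $\{0,\dots,Cu_a\}$, computable in polynomial time, with two properties.

**(A)** The difference $\phi_a(x+C)-\phi_a(x)$ is nondecreasing in $x$.

**(B)** If $C$ does not divide $x$, there is an integer $h$ with $1\le h\le C$ such that $x\pm h$ lie in the domain and $\phi_a(x-h)+\phi_a(x+h)\le2\phi_a(x)$.

Fix a constant $\rho$, on which hidden constants may depend. An instance has *type I* if $h=1$ always works in (B) and the sums $b(S)=\sum_{v\in S}b_v$, $S\subseteq V$, take at most $\rho$ values modulo $C$. It has *type II* if $C\le\rho$.

**Example 1.** Put $\bar w_a=\min\{w_a^2,Cw_a^1\}$ and

$$\phi_a(lC+r)=p_a(lC+r)+l\bar w_a+\min\{rw_a^1,\bar w_a\},\qquad 0\le r\le C.$$

This is the arc cost of *TFOC* when $p_a=0$, and of *OFOC* when $w_a^1=w_a^2=w_a$. Integer flows suffice, because the installed capacities are integers. Any bound $u_a\ge d$ is harmless, and we take $u_a=d+4n^2$. Both problems have type I with $\rho=3$.

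**Example 2.** Let $\phi_a(x)=p_ax+w_a\max\{0,\lceil x/C\rceil-e_a\}$ with $w_a\ge0$. Thus $e_a$ batches are already installed and at most $u_a$ may be used. With a fixed number of sources and sinks, the instance has type I for every $C$.

**Example 3.** Suppose that batches of fixed sizes $C_1,C_2,\dots$ from a finite set may be bought without limit at nonnegative prices. Flow costs are nonnegative and $b$ is arbitrary. Replace each arc by one parallel copy per size, with cost $p_ax+w_a^i\lceil x/C_i\rceil$ and bound $\|b\|_1$. Let $C$ be the least common multiple of the sizes. Then (B) holds with $h=C_i$ if $C_i$ divides $x$, and with $h=1$ otherwise. The instance has type II.

We use one recent result without proof. A *system of size $N$* consists of at most $N$ Boolean variables and a set of tests on them. Each test reads at most $\lceil N^{9/10}\rceil$ variables, and these numbers add up to at most $N$ over all tests. Each test can be evaluated in time polynomial in $N$ and the length of the description of the system. A *solution* is an assignment that passes every test.

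**Theorem 1 (OpenAI (2026), Anthropic (2026))** *A deterministic algorithm decides in time $O^*(2^{O(N/\sqrt{\log N})})$ whether a system of size $N$ has a solution.*

This form is due to Koana, Kumabe and Nederlof (2026). It is stated, for counting solutions, as Theorem 3.2 of Wu, Reichman and Itty (2026). Our main result follows, with $\lambda(n)=\ln\ln\ln\ln n$.

**Theorem 2** *There are deterministic exact algorithms with the following running times.*

*(a) $O^*(2^{O(n/\lambda(n)^{1/9})})$ for BND of type I or II, and in particular for all instances of OFOC and TFOC.*

*(b) $O^*(2^{O(n\log\log n/(\log n)^{1/4})})$ for BND of type I or II, if all values $\phi_a(x)$ have $O(\sqrt n)$ bits.*

*(c) $O^*(2^{O(n\log\log n/\sqrt{\log n})})$ for OFOC and TFOC, if all input numbers have $O(\sqrt n)$ bits.*

These bounds are asymptotic, and we make no claim of practical speed. In Section 2 we list a small family of vectors, one of which is close to an optimal flow. In Section 3 we reduce the possible corrections to a nearly linear number. Section 4 gives the deterministic method for long costs, and Section 5 proves Theorem 2. By adding isolated nodes, we may assume that $n$ exceeds any given constant.

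## 2 Optimal Solutions and Base Flows

In Sections 2 and 3 we analyze a feasible instance. The procedures and their time bounds do not depend on feasibility.

We first remove ties. Number the arcs $1,\dots,m$, let $B=1+C\max_au_a$, and put $c_a(x)=B^m\phi_a(x)+B^{a-1}x$. These functions satisfy (A) and (B), with the same $h$. The total cost $c(f)=\sum_ac_a(f_a)$ takes distinct values on distinct vectors within the bounds. Its unique feasible minimizer $f^*$ is also optimal for $\phi$. If $y\ne0$, $\partial y=0$, and $f^*\pm y$ lie within the bounds, then

$$c(f^*+y)+c(f^*-y)>2c(f^*).\tag{1}$$

We also use the count

$$|\{z\in\mathbb Z^k:\|z\|_1\le r\}|\le2^k\binom{r+k}{k}\le\big(2e(1+r/k)\big)^k.\tag{2}$$

Call arc $a$ *free* if $C$ does not divide $f^*_a$. For type I, let $\Gamma$ be the set of residues of the sums $b(S)$ modulo $C$. It can be computed by adding one node at a time. For type II, let $\Gamma$ contain all residues. In both cases $|\Gamma|\le\rho$. The next lemma uses the cycle argument of Chopra, Gilboa and Sastry (1998) and a pigeonhole argument of Eisenbrand and Shmonin (2006).

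**Lemma 1** *There are at most $\kappa n$ free arcs, where the integer $\kappa$ depends only on $\rho$, and $\kappa=1$ for type I. For every node $v$ and every set $X$ of arcs, the net inflow of $f^*$ into $v$ along $X$ has its residue in $\Gamma$.*

**Proof**

Consider type I. A cycle of free arcs, ignoring directions, supports a circulation with entries $\pm1$, and then (B) contradicts (1). So the free arcs form a forest.

For each free arc $a\in X$ at $v$, delete $a$ from the forest and let $S_a$ be the component containing its other end. These sets are disjoint, and $a$ is the only free arc with exactly one end in $S_a$. Hence the net inflow into $v$ along $a$ is congruent to $-b(S_a)$. The net inflow along $X$ is therefore congruent to $b(V\setminus\bigcup S_a)$.

For type II only the first claim needs proof. Suppose there are $k$ free arcs, and let $h_a$ be given by (B) at $f_a^*$. For a set $X$ of free arcs, let $h^X$ equal $h_a$ on $X$ and zero elsewhere. The $2^k$ vectors $\partial h^X$ are distinct, since otherwise some $y=h^X-h^{X'}$ contradicts (1). Their norms are at most $2\rho k$. By (2), $2^{k/n}\le2e(1+2\rho k/n)$, which bounds $k/n$. □

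A *batch vector* is an integer vector $x$ with $0\le x\le u$. Its cost is $g(x)=\sum_ag_a(x_a)$, where $g_a(l)=c_a(Cl)$ is convex by (A). Call $x$ *efficient* if it is the cheapest batch vector with its value of $\partial x$.

We need two standard facts about integer flows with separable convex costs (Ahuja, Magnanti and Orlin (1993), Chapter 14). The efficient vector with prescribed $\partial x$, if there is one, can be found in polynomial time. Also, $x$ is efficient exactly when there are node potentials $\pi$ such that, for each arc $a=(v,v')$, the value $l=x_a$ minimizes $g_a(l)-\theta_al$, where $\theta_a=\pi_{v'}-\pi_v$.

**Lemma 2** *There is an efficient vector $\hat x$ with $\hat x_a\in\{\lfloor f_a^*/C\rfloor,\lceil f^*_a/C\rceil\}$ for every arc $a$.*

**Proof**

Write $f_a^*=Cx_a+r_a$ with $0\le r_a<C$. The functions $\psi_a(l)=c_a(Cl+r_a)$ are convex. By the optimality of $f^*$, the vector $x$ minimizes their sum among vectors with the same $\partial x$. So there are potentials for which each $x_a$ minimizes $\psi_a(l)-\theta_al$. If $a$ is not free, then $\psi_a=g_a$ and we take $\hat x_a=x_a$.

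Let $a$ be free, and put $\Delta(y)=c_a(y+C)-c_a(y)$. By (A),

$$\Delta(Cl)\le\Delta(C(x_a-1)+r_a)\le\theta_a\quad\text{for }0\le l<x_a,$$

$$\Delta(Cl)\ge\Delta(Cx_a+r_a)\ge\theta_a\quad\text{for }x_a<l<u_a.$$

Thus $g_a(l)-\theta_al$ has a minimum at $x_a$ or at $x_a+1$. Let $\hat x_a$ be this point. The same potentials show that $\hat x$ is efficient. □

The vector $\partial\hat x$ lies within $\ell_1$ distance $O(n)$ of $b/C$, but this leaves exponentially many possibilities. We show that the discrepancy can be moved to a few nodes at the price of a moderate change in the flow.

Fix an integer $q$ with $4\le q\le n$, and put

$$j=\lceil n/q\rceil,\qquad U=(2\kappa+1)n,\qquad K=qU+\kappa n.$$

For the rest of this section, add a directed cycle of $n$ *artificial* arcs through all nodes. The $i$th has bound $U$ and cost $\Lambda(U+1)^i$ per batch, where $\Lambda$ exceeds the difference of any two previous values of $g$. Distinct batch vectors still have distinct costs. The vector $\hat x$, extended by zeros, is still efficient.

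The proof of the next lemma combines a monotonicity argument of the kind studied by Granot and Veinott (1985) with the double counting used in sampling lemmas (Gärtner and Welzl (2001)).

**Lemma 3** *Let $x$ be efficient, and let $z\in\mathbb Z^V$ satisfy $z\le0$ or $z\ge0$. Suppose $x_a+\|z\|_1\le U$ on every artificial arc. Then there is an efficient vector $x+y$ such that*

*(i) $\|y\|_1\le q\|z\|_1$, and $|y_a|\le\|z\|_1$ for every arc;*

*(ii) $\partial y-z$ has at most $j$ nonzero entries, and $\|\partial y-z\|_1=\|z\|_1$.*

**Proof**

Reversing all arcs exchanges the two cases, so assume $z\le0$. Take potentials for $x$ and put $\bar g_a(l)=g_a(x_a+l)-g_a(x_a)-\theta_al$. This function is convex and has a minimum at zero.

For nonempty $R\subseteq V$, call $y$ *$R$-feasible* if $x+y$ is a batch vector and $\partial y=z$ outside $R$. The artificial cycle provides such a vector. Let $y^R$ be the unique $R$-feasible vector that lexicographically minimizes

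$$\Phi(y)=\Big(\sum_a\bar g_a(y_a),\ \|y\|_1,\ y_1,y_2,\dots\Big).$$

The first entry equals $g(x+y)-g(x)-\pi\cdot\partial y$. Hence $x+y^R$ is efficient.

Regard a negative entry of a vector as flow in the reverse direction. Let $G/R$ be the graph with $R$ contracted to one node, keeping loops. Let $\mathrm{in}_R(v)$ be the total flow of $y^R$ that enters $v$.

The flow $y^R$ has no directed cycle in $G/R$. Removing one unit from such a cycle would not increase the first entry of $\Phi$, and would decrease the second. Outside $R$, outflow is at least inflow. Any flow leaving a node of $R$ could therefore be followed until it closed a cycle in $G/R$, so there is no such flow. Thus $y^R$ is a sum of at most $\|z\|_1$ unit paths ending in $R$. In particular $|y^R_a|\le\|z\|_1$, and

$$\sum_{v\in R}\mathrm{in}_R(v)\le\|z\|_1.\tag{3}$$

Moreover, $\partial y^R-z$ is nonnegative, vanishes outside $R$, and has sum $\|z\|_1$. It remains to find $R$ of size $j$ with $\|y^R\|_1\le q\|z\|_1$.

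We claim that

$$\mathrm{in}_R(v)\le\mathrm{in}_{R\cup\{v\}}(v)\qquad\text{for }v\notin R.\tag{4}$$

Put $y=y^R$ and $y'=y^{R\cup\{v\}}$. Suppose $y'-y$ has a directed cycle in $G/R$, with signed incidence vector $\chi$. Then $y+\chi$ is $R$-feasible and $y'-\chi$ is $(R\cup\{v\})$-feasible. Every entry of $\Phi$ is separable and convex, so

$$\Phi(y+\chi)+\Phi(y'-\chi)\le\Phi(y)+\Phi(y')$$

in each entry. But each term on the left is lexicographically larger than the corresponding term on the right. Hence there is no such cycle.

The flow $y'-y$ is balanced outside $R\cup\{v\}$, and its net inflow at $v$ is $\partial y'(v)-z_v\ge0$. If some of it left $v$, then some would also enter $v$. Following the first forward and the second backward, we would reach $R$ both times and close a cycle in $G/R$. So none of it leaves $v$. On each arc at $v$, the signed flow toward $v$ is therefore at least as large in $y'$ as in $y$. This proves (4).

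Since $\|y^R\|_1=\sum_v\mathrm{in}_R(v)$, inequalities (3) and (4) give

$$\sum_{|R|=j}\|y^R\|_1\le\binom nj\|z\|_1+\sum_{|R'|=j+1}\ \sum_{v\in R'}\mathrm{in}_{R'}(v)\le\left(\binom nj+\binom n{j+1}\right)\|z\|_1.$$

So some $R$ of size $j$ has $\|y^R\|_1\le\frac{n+1}{j+1}\|z\|_1\le q\|z\|_1$. □

A *base flow* is a vector $f^0$ on the original arcs whose entries are multiples of $C$ within the bounds. It need not satisfy $\partial f^0=b$.

**Lemma 4** *In time $O^*(q^{O(j)})$ we can list $q^{O(j)}$ base flows, one of which satisfies*

$$\sum_{a\in A}\big\lceil|f_a^*-f_a^0|/C\big\rceil\le K.\tag{5}$$

*For OFOC and TFOC, this base flow also differs from $f^*$ on at most $3n$ arcs.*

**Proof**

Let $b_v^0=\lfloor b_v/C\rfloor$ and $z=b^0-\partial\hat x$. Lemmas 1 and 2 give $\|z\|_1\le n+2\kappa n=U$. Apply Lemma 3 to $\hat x$ and the vector $\min\{z,0\}$. Apply it again to the result and $\max\{z,0\}$; part (i) leaves enough room on the artificial arcs.

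We obtain an efficient $x$ with $\|x-\hat x\|_1\le qU$. The vector $\partial x-b^0$ has at most $2j$ nonzero entries and norm at most $U$. By (2), there are at most

$$\binom n{2j}\big(2e(1+U/(2j))\big)^{2j}=q^{O(j)}$$

such vectors. For each, compute the corresponding efficient vector if it exists, drop the artificial arcs, and multiply by $C$. The base flow obtained from $x$ satisfies (5), since rounding contributes at most one for each free arc.

In *OFOC* and *TFOC* the functions $c_a$ are strictly increasing. So $f^*$ has no directed cycle, and $f^*_a\le d$. Hence $x_a\le d+3n^2<u_a$ on the original arcs. Each $g_a$ is linear. The original arcs with $x_a>0$ therefore form a forest, since a cycle would give a cheaper batch vector in one of its two directions. Likewise, by (1), the arcs on which $f^*$ is a positive multiple of $C$ form a forest. The free arcs form a third forest, and $f^*$ and $f^0$ both vanish outside these three. □

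## 3 A Sparse Formulation

Let $W$ be the set of integers $y$ with $|y|\le CK$ and residue in $\Gamma$. Then $|W|\le\rho(2K+1)$. Given a base flow $f^0$, a *change* is a pair $(a,y)$ with $y\in W\setminus\{0\}$ and $0\le f_a^0+y\le Cu_a$. Applying it adds $y$ to the flow on $a$.

If $f^0$ satisfies (5), define

$$M^*=\{(a,f_a^*-f_a^0):f_a^*\ne f_a^0\}.$$

By Lemma 1 and (5), this is a set of at most $K$ changes, with the following property.

**(P)** Applying any subset of $M^*$ alters $\partial f^0$ by a vector with entries in $W$ and $\ell_1$ norm at most $2CK$.

We now find a short list of changes that contains $M^*$. The second half of the proof is a container argument and is not new. Versions of it appear in Koana, Kumabe and Nederlof (2026), Chen, Mao and Zhang (2026), and reference 19.

**Theorem 3** *In time $O^*(q^{O(j)})$ we can list $q^{O(j)}$ pairs $(f^0,Q)$, where $Q$ is a set of $O(q^7n)$ changes for $f^0$. In at least one pair, $f^0$ is the base flow singled out in Lemma 4 and $M^*\subseteq Q$.*

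**Proof**

We treat each listed base flow separately. For each set $T$ of $2j$ nodes, let $Z_T$ be the set of vectors in $W^T$ of norm at most $2CK$. Write each entry as a quotient and a residue modulo $C$. Since $K/j=O(q^2)$, the count (2) gives

$$|Z_T|\le\rho^{2j}\big(2e(2+K/j)\big)^{2j}=\big(O(q^2)\big)^{2j}.$$

Order the arcs with both ends in $T$. Call a set of changes on these arcs *admissible* if it has at most one change per arc, and each of its initial segments alters $\partial f^0$ by a vector of $Z_T$. For each $\sigma\in Z_T$, find the admissible set with total effect $\sigma$ that is cheapest for $c$, if there is one. This is a shortest path computation in an acyclic graph with one copy of $Z_T$ per arc. The sets found that have at most $K$ changes are called *patches*.

Suppose $f^0$ satisfies (5). The part of $M^*$ inside $T$ is admissible by (P). Replacing it by another admissible set with the same effect gives another feasible flow, which costs more than $f^*$. So this part is a patch.

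Let $\mathcal F$ be the family of all $j$-element subsets of patches, over all $T$. Any $j$ changes lie inside some $T$. Hence every $j$-element subset of $M^*$ belongs to $\mathcal F$, and if $|M^*|<j$, then $M^*$ is itself a patch. For every base flow,

$$|\mathcal F|\le\binom n{2j}\big(O(q^2)\big)^{2j}\binom Kj\le D^j$$

for an integer $D=O(q^8)$.

Let $\nu(J)$ be the number of members of $\mathcal F$ that contain $J$. For $|J|<j$ and $\nu(J)>0$, put

$$Q(J)=\{e:\nu(J\cup\{e\})\ge\nu(J)/D\}.$$

This set contains $J$. Since $\sum_e\nu(J\cup\{e\})=j\nu(J)$, it has at most $Dj=O(q^7n)$ elements. Output all the sets $Q(J)$, of which there are at most $2^j|\mathcal F|$, and all the patches.

Suppose that $|M^*|\ge j$ and no $Q(J)$ contains $M^*$. Start with $J=\emptyset$ and repeatedly add an element of $M^*\setminus Q(J)$. Each step divides $\nu(J)$ by more than $D$. The value stays positive, because $J$ extends to a $j$-element subset of $M^*$. After $j$ steps we have $1\le\nu(J)<|\mathcal F|/D^j\le1$, a contradiction. □

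For a pair $(f^0,Q)$, introduce a 0-1 variable $\xi_{a,y}$ for each $(a,y)\in Q$. The sparse formulation *SF* is

$$\text{Min}\sum_{(a,y)\in Q}\big(\phi_a(f_a^0+y)-\phi_a(f_a^0)\big)\xi_{a,y}$$

subject to

$$\sum_{(a,y):\,a\text{ enters }v}y\,\xi_{a,y}-\sum_{(a,y):\,a\text{ leaves }v}y\,\xi_{a,y}=b_v-\partial f^0(v)\quad\text{for each node }v,\tag{6}$$

$$\sum_y\xi_{a,y}\le1\quad\text{for each arc }a\text{ occurring in }Q.\tag{7}$$

Every solution gives a feasible flow, whose cost is the objective value plus $\sum_a\phi_a(f^0_a)$. For at least one pair, some solution gives $f^*$.

## 4 Minimum Weight Solutions of Boolean Systems

The coefficients in the objective of *SF* may be too long to be added inside a system of nearly linear size. The next theorem deals with this. It is a deterministic counterpart of Theorem 1.1 of Jabal Ameli et al. (2026), whose randomized algorithm has the smaller exponent $O(N\log\log N/(\log N)^{1/18})$.

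**Theorem 4** *Given a system of size $N$ and integer weights on its variables, written in binary, a deterministic algorithm finds a solution of minimum weight, or reports that there is none, in time $O^*(2^{O(N/\lambda(N))})$.*

For a set $S$ of vectors, let $kS$ be the set of sums of $k$ members of $S$, with repetition allowed. Jabal Ameli et al. and Wu, Reichman and Itty read the weights one bit at a time. They keep a short list of sums of solutions, such that each nearly optimal solution is a summand of some listed sum. We use this framework, in the two-stage form of Jabal Ameli et al.

Both papers obtain their lists by sampling. We construct ours one block of coordinates at a time. The construction is reminiscent of Blum, Kalai and Wasserman (2003) and Wagner (2002), with unequal blocks as in Kirchner and Fouque (2015). Put

$$\tau_i=(i+1)^2,\qquad P_0=1,\qquad P_i=\tau_1\cdots\tau_i=((i+1)!)^2.$$

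The series $\sum1/\tau_i$ converges, which keeps the list short. The series $\sum1/\log P_i$ diverges, which lets the blocks exhaust the coordinates.

**Lemma 5** *Let $S\subseteq\{0,\dots,H\}^N$ be nonempty, with $H\ge1$ and $N\ge2$. Let $0<\delta\le1/2$, and let the integer $\beta$ satisfy $N^\beta\le2^{\delta N}$ and*

$$\sum_{i=1}^{\beta}\left\lfloor\frac{\delta N}{\log_2(HP_i+1)}\right\rfloor\ge N.\tag{8}$$

*There is a list $\mathcal L\subseteq P_\beta S$ of at most $2^{2\delta N}$ vectors such that, for every $x\in S$, some $z\in\mathcal L$ satisfies $z-x\in(P_\beta-1)S$. It can be computed deterministically*

*(i) in time $O^*(2^{O(\delta N)})$, given an oracle that decides, for $k\le P_\beta$, whether some vector of $kS$ begins with a prescribed prefix; or*

*(ii) in time $O^*(2^{O(\delta N)})$, given $S$ as an explicit list in the input.*

**Proof**

Put $\Omega=2^{\delta N}$. By (8), the coordinates can be cut into consecutive blocks $1,\dots,\beta$, possibly empty, such that block $i$ admits at most $\Omega$ vectors with entries in $\{0,\dots,HP_i\}$.

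We build a tree of depth $\beta$. A tree node of depth $i$ carries a nonempty subset of $P_iS$ whose members agree on the first $i$ blocks. The root carries $S$.

Consider a tree node of depth $i-1$, with set $S'$ and common prefix $\sigma$. Write $\tau=\tau_i$, and let $X$ be the set of restrictions of members of $S'$ to block $i$. Then $|X|\le|\tau X|\le\Omega$. Say that $z\in\tau X$ *covers* $v\in X$ if $z-v\in(\tau-1)X$.

For any nonempty $X'\subseteq X$, some $z$ is the sum of at least $|X'|^\tau/\Omega$ ordered $\tau$-tuples from $X'$. These tuples involve at least $|X'|\Omega^{-1/\tau}$ elements, and $z$ covers all of them. Hence the greedy rule, which always covers as many new elements as possible, covers $X$ with at most

$$\Omega^{1/\tau}\ln\Omega+1\le N\Omega^{1/\tau}$$

sums. Given $X$, this takes time polynomial in $\Omega$, $\tau$ and the input length: compute $2X,3X,\dots,\tau X$ in turn, keeping one decomposition of each element.

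Create one child for each chosen $z$. Its prefix is $\sigma$ multiplied by $\tau$, followed by $z$. Suppose that $y\in S'$ and that $z$ covers block $i$ of $y$. Lift the other $\tau-1$ summands of $z$ to members of $S'$ and add them to $y$. The result lies in $y+(\tau-1)S'\subseteq P_iS$ and has the child's prefix. Call it an *extension* of $y$.

In case (i), the child carries all vectors of $P_iS$ with its prefix. Only the prefix is stored, and the set $X$ of any tree node is found with at most $\Omega$ oracle calls. In case (ii), the child carries one extension of each such $y$, so it stores at most $|S|$ vectors. In both cases the child's set is nonempty, and every $y\in S'$ has an extension in some child.

By induction, for each $x\in S$ and each $i$, some tree node of depth $i$ carries a vector of $x+(P_i-1)S$. Each leaf carries a single vector, and these vectors form $\mathcal L$. Since $\sum_i1/\tau_i<1$, the number of tree nodes at any depth is at most

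$$\prod_{i=1}^\beta N\Omega^{1/\tau_i}\le N^\beta\,\Omega\le2^{2\delta N}.$$

The time bounds follow. □

**Proof of Theorem 4**

We may assume that $N$ is large and that there are exactly $N$ variables. By complementing variables, we may assume that the weights are nonnegative. Let $F\subseteq\{0,1\}^N$ be the set of solutions. Theorem 1 tests whether it is empty, so assume that it is not.

*Parameters.* Put

$$1/\delta=\lfloor\lambda(N)/32\rfloor,\qquad\beta_1=\lceil\exp\exp(8/\delta)\rceil,\qquad\beta_2=\lceil\exp\exp(16/\delta)\rceil,$$

and let $P'=P_{\beta_1}$, $P''=P_{\beta_2}$ and $P=P'P''$. Then $\beta_2\le\lceil\exp\sqrt{\ln\ln\ln N}\rceil=(\ln\ln N)^{o(1)}$. Hence $P=(\log N)^{o(1)}$ and $N^{\beta_2}\le2^{\delta N}$.

We check (8) for $(H,\beta)=(1,\beta_1)$ and for $(H,\beta)=(P',\beta_2)$. Let $i_0=8$ in the first case and $i_0=\beta_1$ in the second. For $i\ge i_0$ we have $H\le P_i$, so

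$$\log_2(HP_i+1)\le1+4i\log_2(i+1)\le7i\ln i.$$

In both cases,

$$\sum_{i=i_0}^\beta\frac1{i\ln i}\ge\ln\ln\beta-\ln\ln i_0\ge\frac8\delta-1.$$

The left side of (8) is therefore at least $(8-\delta)N/7-\beta\ge N$.

*The invariant.* Write the weights with a common positive number of bits, and let $\omega^l$ be the weight vector formed by their first $l$ bits. Put

$$\mu_l=\min_{x\in F}\omega^l\cdot x,\qquad E_l=\{x\in F:\omega^l\cdot x\le\mu_l+N\}.$$

We have $2\omega^l\cdot x\le\omega^{l+1}\cdot x\le2\omega^l\cdot x+N$ for every $x\in F$. It follows that $2\mu_l\le\mu_{l+1}\le2\mu_l+N$ and $E_{l+1}\subseteq E_l$. For a vector $z$, let

$$F_z=\{x\in F:z-x\in(P-1)F\}.$$

We maintain $\mu_l$ and a list $\mathcal L_l$ such that

$$\mathcal L_l\subseteq PE_l,\qquad E_l\subseteq\bigcup_{z\in\mathcal L_l}F_z,\qquad|\mathcal L_l|\le2^{2\delta N}.\tag{9}$$

*Reading one bit.* Let $z\in\mathcal L_l$ and $x\in F_z$. Then $\omega^l\cdot z\le P(\mu_l+N)$, and the other $P-1$ summands weigh at least $\mu_l$ each. Hence $\omega^l\cdot x\le\mu_l+PN$, and

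$$0\le\omega^{l+1}\cdot x-2\mu_l\le(2P+1)N.$$

On $F_z$, the weight $\omega^{l+1}\cdot x$ is thus determined by its residue modulo $(2P+1)N+1$.

For any integer $\alpha$, the set $\{x\in F_z:\omega^{l+1}\cdot x\le\alpha\}$ is then the projection of the solution set of a system of size $O(PN)$, built as follows. Take $P$ copies of the given system, the first of which represents $x$. For each coordinate, test that the copies add up to that entry of $z$. Split $x$ into $O(\sqrt N)$ groups of $O(\sqrt N)$ variables, and store the residue of each group's weight in $O(\log N)$ new variables, checked by one test per group. A last test reads these residues and makes the comparison with $\alpha$.

Every minimizer for $\omega^{l+1}$ lies in $E_l$, and so in some $F_z$. We therefore find $\mu_{l+1}$ by applying Theorem 1 for every $z\in\mathcal L_l$ and every $\alpha$ from $2\mu_l$ to $2\mu_l+N$.

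*Rebuilding the list.* The sets $S_z=F_z\cap E_{l+1}$, $z\in\mathcal L_l$, have union $E_{l+1}$. Each is described by the system above with $\alpha=\mu_{l+1}+N$. To decide whether a vector of $kS_z$ has a given prefix, take $k$ copies of that system and test the relevant coordinate sums. For $k\le P'$ the size is $O(P'PN)=N(\log N)^{o(1)}$. Theorem 1 therefore answers in time $O^*(2^{\delta N})$.

Apply Lemma 5(i), with $H=1$ and $\beta=\beta_1$, to each nonempty $S_z$. The union $\mathcal D$ of the resulting lists lies in $P'E_{l+1}$ and has at most $2^{4\delta N}$ members. Apply Lemma 5(ii) to $\mathcal D$, with $H=P'$ and $\beta=\beta_2$. Call the result $\mathcal L_{l+1}$.

This list has the required size and lies in $P''\mathcal D\subseteq PE_{l+1}$. For $x\in E_{l+1}$, there is $y\in\mathcal D$ with $y-x\in(P'-1)F$. There is also $z'\in\mathcal L_{l+1}$ with $z'-y\in(P''-1)\mathcal D\subseteq(P-P')F$. Hence $x\in F_{z'}$, and (9) holds for $l+1$. The first list $\mathcal L_0$ is built by the same two steps from the single set $E_0=F$, with $\mu_0=0$.

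Each bit takes time $O^*(2^{O(\delta N)})$. At the last bit, we take a system that attains the minimum and fix its variables one at a time, using Theorem 1. This yields a solution of minimum weight. □

## 5 An Exact Algorithm

It remains to write the constraints of *SF* as a system. Assume $q\le\log n$. Rows that contain no variables are checked directly. Every variable occurs in three rows, two of the form (6) and one of the form (7).

Write out the $3|Q|$ terms row after row, and cut the sequence into *segments* of $\lceil n^{4/5}\rceil$ terms, the last possibly shorter. The number of segments is $\gamma\le n^{1/5+o(1)}$. Whenever a cut falls inside a row, guess the sum of the terms of that row that precede the cut. Here and below, to guess means to try every possibility. For the solution $M^*$ this sum lies in $W\cup\{0,1\}$, by (P). So $2^{O(\gamma\log n)}$ guesses suffice.

Given a guess, use one test per segment. It starts from the guessed sum at its left end, checks the rows that finish in the segment, and checks the guessed sum at its right end. The result is a system of size $\Theta(q^7n)$. Each of its solutions satisfies (6) and (7), and for the right pair and guess, $M^*$ is a solution.

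**The Base Flow Algorithm**

```
begin
  list the pairs (f0, Q) of Theorem 3
  for each pair and each guess of the sums at the cuts do
    begin
      minimize the objective of SF over the solutions of the system
      if there is a solution then record the corresponding flow
    end
  return the cheapest recorded flow, or "infeasible" if there is none
end
```

**Proof of Theorem 2**

Every recorded flow is feasible. If the instance is feasible, one of the systems has a solution that gives $f^*$. The algorithm is therefore correct. Listing the pairs takes time $O^*(2^{O((n/q)\log q)})$, and there are $2^{O((n/q)\log q)}$ systems.

(a) Take $q=\lceil\lambda(n)^{1/8}\rceil$ and minimize by Theorem 4. The total exponent is

$$O\!\left(\frac{n\log q}{q}+\frac{q^7n}{\lambda(n)}\right)=O\!\left(\frac n{\lambda(n)^{1/9}}\right).$$

(b) and (c) Put $K^*=K$ in (b) and $K^*=3n$ in (c). By Lemma 4, $|M^*|\le K^*$, so it suffices to minimize over solutions with at most $K^*$ ones. In both cases the objective coefficients have $O(\sqrt n)$ bits. We use a block encoding similar to that of Koana, Kumabe and Nederlof (2026).

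Group the variables according to the triple of segments that contain their three terms. There are at most $\gamma^3$ groups. Let group $i$ have $n_i$ variables, and guess the number $k_i$ of ones in it, with $\sum k_i\le K^*$. For each segment, also guess the contribution to the objective of the variables whose first term lies in that segment. These guesses take $O(\gamma^3\log n+\gamma\sqrt n)\le n^{7/10+o(1)}$ bits, and they determine the objective value.

Replace the variables of group $i$ by $\lceil\log_2\binom{n_i}{k_i}\rceil\le n_i$ bits that give the lexicographic rank of the chosen subset. The test of a segment decodes the groups that occur in it, rejecting invalid ranks. It then makes its previous checks and verifies its guessed contribution to the objective. Every variable of these groups has a term in the segment, so the test reads at most $\lceil n^{4/5}\rceil$ bits. Each bit is read by at most three tests.

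Since $K^*\ge n$ and $|Q|=O(q^7n)$, the total number of bits is at most

$$\gamma^3+\log_2\binom{|Q|}{\sum_ik_i}=O(K^*\log q).$$

Apply Theorem 1 to each guess. Among the guesses that have a solution, take one of least objective value, and recover a solution by fixing bits. The total exponent is

$$O\!\left(\frac{n\log q}{q}+\frac{K^*\log q}{\sqrt{\log n}}\right).$$

In (b) we have $K^*=O(qn)$ and take $q=\lceil(\log n)^{1/4}\rceil$. In (c) we have $K^*=3n$ and take $q=\lceil\sqrt{\log n}\rceil$. This gives the stated bounds. □

## 6 Conclusions and Further Research

Using Theorem 1, we have replaced the factor $3^n$ for *OFOC* and *TFOC* by $2^{o(n)}$, without randomization and without restricting the length of the data. The same bound holds for all instances of *BND* of type I or II.

Several questions remain. For long costs our saving in the exponent is much smaller than the powers of $\log n$ saved by the randomized traveling salesman algorithms. The loss comes from the growth of $P_i$ in Lemma 5. Our algorithms also store lists of subexponential size, and we do not know whether polynomial space suffices.

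Finally, the condition on residues may be hard to remove. Take $n-2$ sources with arbitrary positive supplies, each joined to two sinks, with $w_a=1$, $p_a=0$ and $C$ equal to the total supply. The optimum is $n-2$ exactly when some subset of the supplies adds up to the demand of the first sink. A $2^{o(n)}$ bound without the condition would therefore give a subexponential algorithm for Subset Sum.

## 7 References

1. R.K. Ahuja, T.L. Magnanti and J.B. Orlin, *Network Flows: Theory, Algorithms, and Applications*, Prentice Hall (1993).
2. Ajaykrishnan E S, D. Lokshtanov, S. Saurabh and J. Xue, "After ETH: Directed Hamiltonicity in subexponential time," arXiv:2612.06420 (2026).
3. Anthropic (Claude), "A $2^{o(n)}$ time algorithm for 3-SAT," Hexagon preprint 2610.00577 (2026).
4. A. Blum, A. Kalai and H. Wasserman, "Noise-tolerant learning, the parity problem, and the statistical query model," *J. ACM* **50** (2003).
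5. L. Chen, Y. Mao and G. Zhang, "Refuting the Set Cover Conjecture via decision sparsification," arXiv:2612.05587 (2026).
6. S. Chopra, I. Gilboa and S.T. Sastry, "Source sink flows with capacity installation in batches," *Discrete Applied Math.* **85** (1998).
7. F. Eisenbrand and G. Shmonin, "Carathéodory bounds for integer cones," *Oper. Res. Letters* **34** (2006).
8. B. Gärtner and E. Welzl, "A simple sampling lemma: analysis and applications in geometric optimization," *Discrete Comput. Geom.* **25** (2001).
9. F. Granot and A.F. Veinott, "Substitutes, complements and ripples in network flows," *Math. Oper. Res.* **10** (1985).
10. M. Hajiaghayi and D. Mittal, "Weighted Steiner tree in subexponential time," arXiv:2612.02338 (2026).
11. A. Jabal Ameli, N. Mohrin, J. Nederlof and S. Wang, "A subexponential-time algorithm for the traveling salesperson problem," arXiv:2612.27184 (2026).
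12. P. Kirchner and P.-A. Fouque, "An improved BKW algorithm for LWE with applications to cryptography and lattices," *CRYPTO* (2015).
13. T. Koana, S. Kumabe and J. Nederlof, "Subexponential-time algorithms for $k$-Set Cover and Hamiltonicity via containers," arXiv:2612.05927 (2026).
14. T.L. Magnanti and P. Mirchandani, "Shortest paths, single origin-destination network design, and associated polyhedra," *Networks* **23** (1993).
15. OpenAI, preprint refuting the Exponential Time Hypothesis (2026), Theorem D.1, as quoted in references 13 and 18.
16. T. Sastry, "One and two facility network design revisited," Working Paper 98-08-05, Indian Institute of Management, Ahmedabad (1998).
17. D. Wagner, "A generalized birthday problem," *CRYPTO* (2002).
18. T.Y. Wu, D. Reichman and N. Itty, "A randomized subexponential algorithm for TSP with arbitrary real weights," arXiv:2612.29550 (2026).
19. "After ETH: Canonical sparsification for set packing and covering," arXiv:2612.10660 (2026).
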